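# Dimension-Free Global Optimization with Compressible Gradients via Localized LASSO and Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global maximization of an unknown, nonconcave function of a $d$-dimensional decision. Its gradient is sparse or compressible: the $k$-th largest partial derivative is everywhere at most $g_k$ in absolute value, but which coordinates are large may change from point to point. Known methods for such functions need concavity or stop at a stationary point, and known global methods need a fixed set of relevant directions. For every sequence $g$, we determine the minimax optimization error and the minimax regret of contextual continuum-armed bandits up to absolute constants. Random search is optimal, and the curse of dimensionality disappears if and only if $\sum_k g_k<\infty$. With $s$-sparse gradients and a $d_x$-dimensional covariate, the regret is $\Theta(T^{1-1/(d_x+s+2)})$ whatever the value of $d$. The results rest on a sharp inequality for the volume of near-optimal decisions, whose proof resembles the localized LASSO and weighted voting of Li, Chen and Hong (2020).

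## 1 Introduction

Many decisions are optimized by trial and error. A retailer experiments with the prices of an assortment, and an engineer experiments with the settings of a simulator. Such problems often share three features.

- **Many decision variables.** There are too many for a grid search.
- **No concavity.** A local optimum can be far worse than the global one.
- **Few variables matter at a time.** Near a given decision the reward responds mainly to a few variables. Near another decision it may respond to others.

Write $f(x,y)$ for the mean reward of decision $y\in[0,1]^d$ under covariate $x\in[0,1]^{d_x}$. For Lipschitz $f$, the optimal regret over $T$ periods has exponent $1-1/(d_x+d+2)$ (Slivkins, 2014). Li, Chen and Hong (2020) replace $d_x$ by the number of relevant covariates. Their BV-LASSO method runs a LASSO in each small bin and combines the selected variables by a weighted vote. They do not reduce the decision dimension, and they assume that one small set contains every variable that is ever relevant.

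The third feature gives no such set. The zeroth-order optimization literature models it by a sparse or compressible gradient whose support is free to move. To our knowledge, the following question has been open: *does this assumption alone remove the curse of dimensionality from global optimization, and at what rate?*

We answer the question for every decay profile of the gradient.

- **A sharp volume inequality.** The near-optimal decisions occupy a fraction of the cube that is controlled by the sorted gradient alone. In the exponential-moment form of the inequality, linear functions are exactly extremal (Theorem 1).
- **Minimax rates.** We determine the optimization error (Theorem 2) and the regret (Theorem 3) up to absolute constants. The lower bounds hold even when the ranking of the variables is fixed and known. An unknown ranking that changes with the covariate and the decision therefore costs only a constant factor.
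- **A proof by binning and voting.** We solve one $\ell_1$-penalized problem at every location and let the locations cast weighted votes for the variables they select. Each location votes for few variables, so the total vote is small even when every variable is selected somewhere. This total controls the volume. The votes appear only in the proof, and the algorithm simply samples decisions at random.

## 2 Related Literature

### 2.1 Zeroth-Order Optimization with Sparse Gradients

Wang, Du, Balakrishnan and Singh (2018) estimate sparse gradients by a local LASSO and obtain rates logarithmic in $d$ for convex minimization. Cai, McKenzie, Yin and Zhang (2022) treat convex problems whose sorted gradient decays like $k^{-1/p}$ with $p<1$. Without convexity, Balasubramanian and Ghadimi (2022) and Qiu and Tong (2024) find approximate stationary points with polylogarithmic and doubly logarithmic dependence on $d$. These bounds are polynomial in the sparsity but do not locate the global optimum of a nonconvex function. For that task, exponential dependence on the sparsity is unavoidable.

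### 2.2 Global Optimization and Continuum-Armed Bandits

Tyagi and Gärtner (2013) obtain regret $T^{(s+1)/(s+2)}$, up to logarithmic factors in $T$ and $d$, for Lipschitz rewards that depend on $s$ unknown coordinates. Djolonga, Krause and Cevher (2013) and Wang et al. (2016) allow an unknown subspace. Bergstra and Bengio (2012) explain the success of random search by low effective dimension. In these works the relevant directions do not depend on the decision, and the volume of the near-optimal set is then elementary to bound.

Sloan and Woźniakowski (1998) linked tractability to summable weights on a fixed ordering of the variables. Running a bandit algorithm on sampled arms is also an established device (Wang, Audibert and Munos, 2008). That literature assumes a bound on the mass of near-optimal arms, whereas we derive one.

### 2.3 Local Variable Selection and Related Inequalities

Local variable selection is studied by Bertin and Lecué (2008), Miller and Hall (2010), and Ausset, Clémençon and Portier (2021). Li, Chen and Hong (2020) combine local selections by weighted voting, which Section 4.3 resembles in form. Kohler, Krzyżak and Langer (2022) and Xu, Ghosh and Tan (2026) study regression in which finitely many regions have different relevant variables.

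The closest analogue of Theorem 1 that we know is a lemma of Simon (1983): a nonempty subgraph of the Boolean cube with minimum degree $d-s$ contains at least a fraction $2^{-s}$ of the vertices. Differentiating the integral of an infimal convolution in its parameter is a technique of Bobkov, Gentil and Ledoux (2001). We combine it with the sparsity of $\ell_1$-penalized minimizers.

## 3 Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^d$. We allow $d_x=0$, the case without covariates. In period $t=1,\dots,T$, a covariate $X_t$ is drawn independently from an arbitrary unknown distribution. The decision maker sees it, chooses $Y_t\in\mathcal Y$, and receives a reward in $[0,1]$. The law of the reward depends only on $(X_t,Y_t)$, and its mean is $f(X_t,Y_t)$.

**Policy and Regret.** A policy chooses $Y_t$ from $X_t$ and the past, possibly at random. Its regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_y f(X_t,y)-f(X_t,Y_t)\Big].$$

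**Assumption 1 (Lipschitz in the Covariate).** $|f(x,y)-f(x',y)|\le\|x-x'\|_\infty$ for all $x,x',y$.

### 3.1 Assumptions on the Gradient

Fix $g_1\ge\dots\ge g_d\ge0$ with $g_1>0$. A function $\varphi:\mathcal Y\to\mathbb R$ has *envelope* $g$ if it is continuously differentiable and, for every $y$ and $k$, the $k$-th largest of $|\partial_1\varphi(y)|,\dots,|\partial_d\varphi(y)|$ is at most $g_k$.

**Assumption 2 (Compressible Gradient).** For every $x$, the function $f(x,\cdot)$ has envelope $g$.

Let $R^*(T)$ be the minimax regret under Assumptions 1 and 2. We also consider noiseless optimization, in which a randomized algorithm evaluates $\varphi$ at $K$ adaptively chosen points and outputs $\hat y$. Let $e_K^*$ be the minimax value of $\mathbb E[\max\varphi-\varphi(\hat y)]$ over functions with envelope $g$.

**Remark 1 (Why Variable Selection Is Not Enough).** Let $b\ne0$ be a smooth function supported in $[0,1]$ with $|b|,|b'|\le1$, and let $n=d-1$. The function
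$$\varphi(y)=\frac1n\sum_{j=1}^n b(ny_1-j+1)\,y_{j+1}$$
has envelope $(1,1,0,\dots,0)$. Yet each of its $d$ variables can change its value by order $1/d$.

**Remark 2 (Why a Lipschitz Bound Is Not Enough).** The function $-\|y\|_\infty$ has a single nonzero partial derivative almost everywhere. Its $\epsilon$-optimal set nevertheless has volume $\epsilon^d$. A proof must therefore use the gradient bound at every point.

Our rates are expressed through three functions of $\lambda>0$:
$$N(\lambda)=\#\{k:g_k\ge\lambda\},\qquad S(\lambda)=\sum_k\min\{g_k,\lambda\},\qquad \Pi(\lambda)=\prod_k\max\{1,g_k/\lambda\}.$$
They satisfy
$$S(\lambda)=\int_0^\lambda N(u)\,du,\qquad \log\Pi(\lambda)=\int_\lambda^\infty \frac{N(u)}u\,du.\tag{1}$$
For $K\ge1$, let $\lambda_K\in(0,g_1]$ be the unique solution of $\Pi(\lambda_K)=K$, and set
$$\varepsilon_K=S(\lambda_K),\qquad \eta_K=(K/T)^{1/(d_x+2)}.$$
In the *$s$-sparse case*, where $g_k=L$ for $k\le s$ and $g_k=0$ otherwise, this gives $\varepsilon_K=sLK^{-1/s}$.

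### 3.2 Online Learning with Sampled Decisions

**Algorithm 1 (Sampling and Learning).** The inputs are an integer $K\le T$ and a distribution $\nu$ on $\mathcal Y$, which is uniform unless stated otherwise.

1. Draw candidate decisions $A_1,\dots,A_K$ independently from $\nu$.
2. Divide $\mathcal X$ into cubes of side $1/m$, where $m=\lfloor1/\eta_K\rfloor$.
3. In each cube, run a separate copy of Tsallis-INF on the $K$ candidates.

Tsallis-INF does not need the horizon. With $K$ arms and rewards in $[0,1]$, possibly adversarial, its expected regret against any fixed arm after $n$ rounds is at most $4\sqrt{Kn}+1$ (Zimmert and Seldin, 2021, Theorem 1).

**Proposition 1 (Combined Regret).** *Let $\ell_K=\sup_x\mathbb E[\max_yf(x,y)-\max_jf(x,A_j)]$. Under Assumption 1, Algorithm 1 has $R(T)\le T(\ell_K+7\eta_K)$. If $K=1$, then $R(T)\le T\ell_1$.*

It remains to bound $\ell_K$, which requires a lower bound on the volume of near-optimal decisions.

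## 4 The Volume of Near-Optimal Decisions

Fix $\varphi$ with envelope $g$, and let $G=\max\varphi-\varphi$ be its optimality gap.

### 4.1 Localized LASSO

For a center $z\in\mathcal Y$ and a penalty $\lambda\ge0$, define
$$G_\lambda(z)=\min_{y\in\mathcal Y}\big\{G(y)+\lambda\|y-z\|_1\big\}.\tag{2}$$
Let $\hat y_\lambda(z)$ be the lexicographically smallest minimizer. The objective is continuous and $\mathcal Y$ is compact, so this is a Borel function of $(\lambda,z)$. The variables *selected* at $z$ are
$$\hat J_\lambda(z)=\{i:\hat y_{\lambda,i}(z)\ne z_i\}.$$

**Lemma 1 (Sparsity and Bias).** *We have $G_{g_1}=G$. For all $\lambda>0$ and $z\in\mathcal Y$,*
$$|\hat J_\lambda(z)|\le N(\lambda),\qquad G_\lambda(z)=\int_0^\lambda\|\hat y_u(z)-z\|_1\,du\le S(\lambda).$$

Thus every decision becomes near-optimal after a few coordinates are changed. Counting the possible sets of changed coordinates would cost a power of $d$. Binning and voting avoid this count.

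### 4.2 Binning

The bins are determined by the solutions of (2).

**Lemma 2 (Exact Linearity in a Bin).** *Fix $\lambda>0$, a variable $i$, and a line parallel to the $i$-th axis. The centers on this line that select $i$ form a countable disjoint union of intervals, called bins. On each bin:*

1. *$\hat y_\lambda$ is constant;*
2. *$r=|z_i-\hat y_{\lambda,i}(z)|$ ranges over $(0,h)$ or $(0,h]$ for some $0<h\le1$;*
3. *$G_\lambda(z)=c+\lambda r$ for some $c\ge0$.*

### 4.3 Weighted Voting

Let $w:[0,\infty)\to[0,\infty)$ be nonincreasing and continuously differentiable. Center $z$ votes for each variable in $\hat J_\lambda(z)$ with weight $w(G_\lambda(z))$, so better centers count more. The total weight and the vote for variable $i$ are
$$\Phi(\lambda)=\int_{\mathcal Y}w(G_\lambda(z))\,dz,\qquad V_i(\lambda)=\int_{\mathcal Y}w(G_\lambda(z))\,\mathbb I\big(i\in\hat J_\lambda(z)\big)\,dz.$$
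As $\lambda$ rises from $0$ to $g_1$, the function $G_\lambda$ rises from $0$ to $G$ and the total weight falls. The votes limit how fast it can fall.

**Proposition 2 (Votes Control the Loss of Weight).** *The function $\Phi$ is Lipschitz, and for almost every $\lambda>0$,*
$$-\Phi'(\lambda)\le\frac1\lambda\sum_{i=1}^dV_i(\lambda)\le\frac{1}\lambda\,N(\lambda)\,\Phi(\lambda).\tag{3}$$
*If $w(v)=e^{-\theta v}$ with $\theta>0$, the factor $1/\lambda$ can be replaced by*
$$\kappa(\lambda)=-\frac{d}{d\lambda}\log\int_0^1e^{-\theta\lambda r}\,dr.$$

### 4.4 The Volume Inequality and the Regret Analysis

**Theorem 1 (Volume Inequality).** *Let $\varphi$ have envelope $g$, and let $U$ be uniform on $\mathcal Y$. For all $\lambda,\theta>0$,*
$$\mathbb P\big(\varphi(U)\ge\max\varphi-S(\lambda)\big)\ge\frac1{\Pi(\lambda)},\tag{4}$$
$$\mathbb E\,e^{-\theta(\max\varphi-\varphi(U))}\ge\mathbb E\,e^{-\theta\sum_kg_kU_k}.\tag{5}$$
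*Equality holds in (5) for $\varphi(y)=-\sum_kg_ky_k$.*

**Theorem 2 (Optimality of Random Search).** *For all $d$, $g$ and $K$,*
$$\frac{\varepsilon_K}{200}\le e_K^*\le(1+e^{-1})\,\varepsilon_K.$$
*The upper bound is achieved by the best of $K$ uniform points, which requires no knowledge of $g$. The lower bound holds even if each query returns all derivatives and it is known that $|\partial_k\varphi|\le g_k$ for every $k$.*

**Theorem 3 (Minimax Regret).** *Let $\delta_T=\max_{K\in\{1,\dots,T\}}\min\{\varepsilon_K,\eta_K\}$. For all $d_x$, $d$, $g$ and $T$,*
$$\frac{T\delta_T}{200}\le R^*(T)\le12\,T\delta_T.$$
*Algorithm 1 achieves the upper bound when $K$ is the smallest integer with $\varepsilon_K\le\eta_K$, or $K=T$ if there is none in $\{1,\dots,T\}$.*

**Corollary 1 (Rates).**

1. *In the $s$-sparse case, $R^*(T)\asymp T^{1-1/(d_x+s+2)}$ for all $d\ge s$. The constants depend only on $s$ and $L$.*
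2. *If $g_k=Lk^{-1/p}$ with $0<p<1$, then $R^*(T)\asymp T(\log 2T)^{1-1/p}$ for all $d\ge2+\log_2T$. The constants depend only on $p$, $L$ and $d_x$.*
3. *Fix an infinite nonincreasing sequence $(g_k)$ and use its first $d$ terms in dimension $d$. If $\sum_kg_k<\infty$, then $\sup_dR^*(T)=o(T)$. Otherwise $\sup_dR^*(T)\ge T/200$ for every $T$.*

## 5 Theoretical Analysis

This section proves Lemmas 1 and 2, Proposition 2 and Theorem 1. The other proofs are in the appendices.

### 5.1 Analysis of Localized LASSO and Binning

**Proof of Lemma 1.** The function $G$ is $g_1$-Lipschitz for $\|\cdot\|_1$. Hence $y=z$ is optimal in (2) when $\lambda=g_1$, and $G_{g_1}=G$.

Let $y=\hat y_\lambda(z)$ and $i\in\hat J_\lambda(z)$. Moving $y_i$ toward $z_i$ is feasible, even on the boundary of $\mathcal Y$, and lowers the penalty at rate $\lambda$. Optimality forces $|\partial_iG(y)|\ge\lambda$. By the envelope condition, at most $N(\lambda)$ coordinates have this property at $y$.

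For fixed $z$, the map $\lambda\mapsto G_\lambda(z)$ is a minimum of affine functions with slopes in $[0,d]$. It is therefore concave and Lipschitz. Wherever it is differentiable, its derivative is the slope $\|\hat y_\lambda(z)-z\|_1$ of an affine function attaining the minimum. Since $G_0=0$, the integral formula follows. Finally, $\|\hat y_u(z)-z\|_1\le|\hat J_u(z)|\le N(u)$, and (1) gives $G_\lambda\le S(\lambda)$. ∎

**Proof of Lemma 2.** Let $y=\hat y_\lambda(z)$. Obtain $z'$ by moving $z_i$ toward $y_i$ by a distance $\tau\le|z_i-y_i|$. For every $v\in\mathcal Y$,
$$G(v)+\lambda\|v-z'\|_1\ \ge\ G(v)+\lambda\|v-z\|_1-\lambda\tau\ \ge\ G_\lambda(z)-\lambda\tau,$$
with equality throughout at $v=y$. So $y$ is a minimizer for $z'$, and every minimizer for $z'$ is a minimizer for $z$. The lexicographic rule then gives $\hat y_\lambda(z')=y$.

Classify the centers on the line that select $i$ by their solution $y$ and by the sign of $z_i-y_i$. By the preceding paragraph, each nonempty class is an interval of positive length with an excluded endpoint at $y_i$. The classes are disjoint, so there are countably many. On each of them,
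$$G_\lambda(z)=G(y)+\lambda\sum_{j\ne i}|y_j-z_j|+\lambda r,$$
and only the last term varies. ∎

### 5.2 Analysis of Weighted Voting

**Proof of Proposition 2.** By Lemma 1, the maps $\lambda\mapsto w(G_\lambda(z))$ are Lipschitz uniformly in $z$. The chain rule and Fubini's theorem give, for almost every $\lambda$,
$$-\Phi'(\lambda)=\sum_{i=1}^d\int_{\mathcal Y}-w'(G_\lambda(z))\,|\hat y_{\lambda,i}(z)-z_i|\,dz.\tag{6}$$
In the $i$-th term, integrate first along lines parallel to the $i$-th axis. Only the bins of Lemma 2 contribute. On one bin, integration by parts gives
$$\int_0^h-w'(c+\lambda r)\,r\,dr=\frac1\lambda\left[\int_0^hw(c+\lambda r)\,dr-h\,w(c+\lambda h)\right]\le\frac1\lambda\int_0^hw(c+\lambda r)\,dr.$$
The last integral is the vote of this bin for variable $i$. Summing over bins and integrating over lines bounds the $i$-th term of (6) by $V_i(\lambda)/\lambda$. Each center votes for at most $N(\lambda)$ variables, so $\sum_iV_i\le N\Phi$. This proves (3).

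For $w(v)=e^{-\theta v}$, the ratio of a bin's contribution to its vote is
$$\theta\,\frac{\int_0^hre^{-\theta\lambda r}\,dr}{\int_0^he^{-\theta\lambda r}\,dr}.$$
This is $\theta$ times the mean of an exponential variable conditioned to be at most $h$. It is nondecreasing in $h$ and equals $\kappa(\lambda)$ at $h=1$. ∎

**Proof of Theorem 1.** For (4) we may assume $\lambda\le g_1$, because $S$ and $\Pi$ are constant beyond $g_1$. By (1) and (3),
$$\Big(\frac\Phi\Pi\Big)'(u)=\frac{\Phi'(u)+N(u)\Phi(u)/u}{\Pi(u)}\ge0$$
for almost every $u$. The ratio is Lipschitz on $[\lambda,g_1]$ and $\Pi(g_1)=1$. Therefore
$$\mathbb E\,w(G(U))=\Phi(g_1)\ge\Phi(\lambda)/\Pi(\lambda).$$
For $\gamma>0$, choose $w$ equal to $1$ on $[0,S(\lambda)]$ and to $0$ beyond $S(\lambda)+\gamma$. Lemma 1 gives $\Phi(\lambda)=1$, so $\mathbb P(G(U)\le S(\lambda)+\gamma)\ge1/\Pi(\lambda)$. Letting $\gamma\to0$ proves (4).

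For (5), take $w(v)=e^{-\theta v}$, so that $\Phi(0)=1$. By Proposition 2,
$$\log\Phi(g_1)\ge-\int_0^{g_1}N(u)\kappa(u)\,du=-\sum_k\int_0^{g_k}\kappa(u)\,du=\sum_k\log\mathbb E\,e^{-\theta g_kU_k}.$$
The equality case is immediate. ∎

## 6 Extensions and Discussions

### 6.1 Extension to Second-Order Smoothness

Under second-order smoothness the effective dimension is halved. Uniform sampling misses this gain when the optimum is on the boundary, as it is for linear functions. We use the random analogue of a Chebyshev grid.

**Theorem 4 (Smooth Sparse Rewards).** *In the $s$-sparse case, suppose also that $\partial f/\partial y_i$ is $L$-Lipschitz in $y_i$ for each $i$. Let $\nu$ be the law of $(\sin^2(\pi U_i/2))_{i\le d}$. Then $\ell_K\le10s^2LK^{-2/s}$. The minimax regret over this class is of order*
$$T^{1-1/(d_x+s/2+2)},$$
*with constants depending only on $s$ and $L$, and Algorithm 1 achieves this order.*

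### 6.2 From Local to Global Sparsity

Li, Chen and Hong (2020) note the difficulty of passing from local selections to a global sparsity structure. Theorem 1 shows that a summable envelope always forces such a structure, up to a small uniform error.

**Proposition 3 (Uniform Approximation by Few Variables).** *Let $\sum_{k\ge1}g_k<\infty$ and $\epsilon>0$. There is an integer $q=q(g,\epsilon)$ such that, in every dimension, every function with envelope $g$ is uniformly within $\epsilon$ of a function of at most $q$ variables.*

Summability is necessary, as $\sum_kg_ky_k$ shows. By Remark 1, $q$ must be at least of order $1/\epsilon$ even for 2-sparse gradients. A grid search over these variables would take exponentially many queries in $1/\epsilon$, while random search takes $O(\epsilon^{-2})$.

## 7 Conclusions

We have determined the cost of global optimization and online learning under any bound on the sorted gradient. Up to absolute constants, it equals the cost when the importance of each variable is fixed and known.

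The results have three limitations. Algorithm 1 uses $g$ to choose $K$, although random search does not. Theorem 4 stops at second-order smoothness, and we do not know whether the classical rates for higher smoothness can be reached with constants free of $d$. Finally, the proof uses the product structure of the cube, so decision sets with coupling constraints need another argument.

## Appendix A. Proofs for the Upper Bounds

We use three scaling relations. For $u\ge1$,
$$S(u\lambda)\le uS(\lambda),\qquad \Pi(u\lambda)\le\max\{1,\Pi(\lambda)/u\},\qquad \varepsilon_{uK}\ge\varepsilon_K/u.\tag{A.1}$$
The first holds term by term. For the second, either $u\lambda\ge g_1$ and $\Pi(u\lambda)=1$, or the first factor of $\Pi$ is divided by $u$ and the others do not increase. For the third, the first factor gives $\Pi(\lambda_K/u)\ge uK$. Hence $\lambda_{uK}\ge\lambda_K/u$, and the first relation applies.

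### A.1 Proof of Proposition 1

The case $K=1$ is immediate. Otherwise, condition on the covariates and the candidates. In each cube, compare the algorithm with the candidate that is best at the cube's center.

If cube $B$ is visited $n_B$ times, the expected loss against these candidates is at most
$$\sum_B5\sqrt{Kn_B}\le5\sqrt{Km^{d_x}T}\le5T\eta_K.$$
Every covariate is within $1/(2m)\le\eta_K$ of its cube's center. By Assumption 1, the gap of the comparison candidate at $X_t$ exceeds its gap at the center by at most $2\eta_K$. The gap at the center has expectation at most $\ell_K$. Adding the three terms proves the claim. ∎

### A.2 Upper Bounds in Theorems 2 and 3

Apply (4) with $\lambda=u\lambda_K$, where $u\ge1$. By (A.1), $\mathbb P(G(U)\le u\varepsilon_K)\ge\min\{1,u/K\}$. For independent uniform points $A_1,\dots,A_K$, it follows that
$$\mathbb P\Big(\min_jG(A_j)>u\varepsilon_K\Big)\le e^{-u}\qquad(u\ge1).\tag{A.2}$$
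Integration gives $\mathbb E\min_jG(A_j)\le(1+e^{-1})\varepsilon_K$. This is the upper bound in Theorem 2, and it also bounds $\ell_K$.

For Theorem 3, suppose first that no $K\le T$ satisfies $\varepsilon_K\le\eta_K$. Then $\delta_T=\eta_T=1$ and the bound is trivial. Otherwise let $K$ be the smallest such integer, so that $\varepsilon_K\le\delta_T$.

If $K=1$, then $R(T)\le(1+e^{-1})T\delta_T$. If $K\ge2$, minimality gives $\eta_{K-1}\le\delta_T$, and hence $\eta_K\le\sqrt2\,\delta_T$. Proposition 1 then yields
$$R(T)\le(1+e^{-1}+7\sqrt2)\,T\delta_T\le12\,T\delta_T.\qquad∎$$

## Appendix B. Proofs for the Lower Bounds

Call smooth functions $\psi_1,\dots,\psi_M:\mathcal Y\to[0,1]$ a *bump family* if each has maximum $1$ and their closed supports are disjoint.

**Lemma 3 (Packing).** *For every integer $M\ge1$, there is a bump family such that $|\partial_k(\Delta\psi_j)|\le g_k$ for all $j$, $k$ and $0\le\Delta\le\varepsilon_M/25$.*

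*Proof.* Put $\|v\|_g=\sum_kg_k|v_k|$, $\lambda=\lambda_M$ and $r=\varepsilon_M/12$. Fix $a\in\mathcal Y$ and write $t_k=g_k/\lambda$.

The variable $|U_k-a_k|$ stochastically dominates $U_k/2$. Also $\int_0^1e^{-xv}\,dv\le(1+x/2)^{-1}$ for $x\ge0$. Hence
$$\mathbb E\,e^{-8t_k|U_k-a_k|}\le\frac1{1+2t_k}\le\frac{2^{-\min\{t_k,1\}}}{\max\{1,t_k\}}.$$
Multiplying over $k$ and using Markov's inequality gives
$$\mathbb P(\|U-a\|_g\le r)\le\frac1M\exp\Big\{\Big(\frac23-\log2\Big)\frac{\varepsilon_M}\lambda\Big\}\le\frac1M.$$
Fewer than $M$ such balls cannot cover $\mathcal Y$. We can therefore choose $a_1,\dots,a_M$ at pairwise distances greater than $r$.

The functions $(r/2-\|y-a_j\|_g)_+$ on $\mathbb R^d$ have height $\varepsilon_M/24$ and are $g_k$-Lipschitz in $y_k$. Their supports are at positive distance from one another. Convolve them with a sufficiently narrow, smooth, compactly supported probability density. This preserves the Lipschitz bounds and the disjointness, and leaves a value of at least $\varepsilon_M/25$ at $a_j$. Divide each function by its maximum on $\mathcal Y$. ∎

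The next lemma follows the usual information argument of Auer et al. (2002).

**Lemma 4 (Hidden Bumps).** *Take a bump family with $M\ge2$, and let $0<\Delta\le\frac15\min\{1,\eta_M\}$. Every policy has regret at least $T\Delta/4$ on some instance that satisfies Assumption 1 and in which each $f(x,\cdot)$ has the form $\frac12+c\psi_j$ with $0\le c\le\Delta$.*

*Proof.* Let $m=\lceil1/\eta_M\rceil$ and $n=m^{d_x}$. Let the covariate be uniform on the centers $x_1,\dots,x_n$ of the cubes of side $1/m$. Draw $j_1,\dots,j_n$ independently and uniformly from $\{1,\dots,M\}$, and use Bernoulli rewards with mean
$$f(x,y)=\frac12+\Delta\sum_{b=1}^n\big(1-2m\|x-x_b\|_\infty\big)_+\psi_{j_b}(y).$$
Since $2m\Delta\le1$, Assumption 1 holds.

Fix $b$ and all the other indices. Let $P_j$ be the law of the history when $j_b=j$, and let $P_0$ be its law when the $b$-th summand is deleted. Let $T_j$ count the periods with $X_t=x_b$ and $Y_t\in\operatorname{supp}\psi_j$, so that $\sum_j\mathbb E_0T_j\le T/n$. The divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+v)$ is at most $3v^2$ for $0\le v\le\frac14$. Hence $\mathrm{KL}(P_0,P_j)\le3\Delta^2\,\mathbb E_0T_j$.

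Given the history before period $t$, let $q_t(j)$ be the probability that the policy chooses a point of $\operatorname{supp}\psi_j$ when shown $x_b$. Then $\sum_jq_t(j)\le1$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_j\mathbb E_jq_t(j)\le\frac1M+\sqrt{\frac{3\Delta^2T}{2nM}}\le\frac12+\sqrt{\frac32}\,\frac\Delta{\eta_M}\le\frac34.$$
A decision outside the correct support loses $\Delta$. Averaging over $b$ and the indices, and summing over $t$, proves the lemma. ∎

**Lower bound in Theorem 2.** Use Lemma 3 with $M=4K$ and $\Delta=\varepsilon_K/100$, which is allowed by (A.1). Fix the randomness of the algorithm and run it on the zero function. Its queries and output meet at most $K+1\le2K$ of the supports. For each remaining $j$, the run on $\Delta\psi_j$ is identical and has error $\Delta$. The average error over $j$ is therefore at least $\Delta/2$. ∎

**Lower bound in Theorem 3.** Let $K$ attain the maximum that defines $\delta_T$. Take $M=2K$ and $\Delta=\delta_T/50$. By (A.1), $\Delta\le\varepsilon_M/25$. Also $\Delta\le\frac15\min\{1,\eta_M\}$. Lemmas 3 and 4 give an instance satisfying both assumptions with regret at least $T\delta_T/200$. ∎

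## Appendix C. Proof of Corollary 1

**Part 1.** Let $a=T^{-1/(d_x+s+2)}$. At the real value $K=a^{-s}\in[1,T]$, we have $\varepsilon_K=sLa$ and $\eta_K=a$. Monotonicity gives $\delta_T\le\max\{1,sL\}\,a$. Taking $K=\lceil a^{-s}\rceil$ gives $\delta_T\ge\min\{1,sL/2\}\,a$.

**Part 2.** For $n\le d$ we have $\Pi(g_n)=(n^n/n!)^{1/p}$. Hence
$$2^{n-1}\le\Pi(g_n)\le e^{n/p},\qquad Ln^{1-1/p}\le S(g_n)\le\frac{L}{1-p}\,n^{1-1/p}.$$
For $K\le T$, the choice $n=\lceil1+\log_2K\rceil\le d$ gives $\lambda_K\ge g_n$. The choice $n=\max\{1,\lfloor p\log K\rfloor\}$ gives $\lambda_K\le g_n$. Thus $\varepsilon_K\asymp(\log2K)^{1-1/p}$.

Taking $K=T$ bounds $\delta_T$ from below. The upper bound follows from $\delta_T\le\max\{\eta_{\sqrt T},\varepsilon_{\sqrt T}\}$.

**Part 3.** Suppose the sequence is summable, and fix $\epsilon>0$. Choose $\lambda\le g_1$ with $\sum_{k\ge1}\min\{g_k,\lambda\}\le\epsilon$. Then $K_0=\prod_{k\ge1}\max\{1,g_k/\lambda\}$ is finite. In every dimension, $\varepsilon_K\le\epsilon$ for $K\ge K_0$. Hence $\delta_T\le\max\{\epsilon,\eta_{K_0}\}$, and $\eta_{K_0}\to0$ as $T\to\infty$.

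If the sequence is not summable, (A.1) gives $\varepsilon_T\ge T^{-1}\sum_{k\le d}g_k\ge1$ for large $d$. Then $\delta_T=1$. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 4

Fix $x$ and let $G$ be the gap of $f(x,\cdot)$. Put $\chi(t)=\sin^2(\pi t/2)$ and $\tilde G(v)=G(\chi(v_1),\dots,\chi(v_d))$ for $v\in\mathbb R^d$. Since $|\chi'|\le\pi/2$ and $|\chi''|\le\pi^2/2$, the derivative $\partial_i\tilde G$ is $8L$-Lipschitz in $v_i$. Thus, for every real $t$,
$$0\le\tilde G(v+te_i)\le\tilde G(v)+t\,\partial_i\tilde G(v)+4Lt^2.$$
Minimizing over $t$ gives $|\partial_i\tilde G|^2\le16L\tilde G$.

For $\gamma>0$, let $H=\sqrt{\tilde G+\gamma}-\sqrt\gamma$. This function is continuously differentiable and has minimum $0$ on the cube. Its gradient has at most $s$ nonzero entries, each at most $2\sqrt L$ in absolute value. Apply (A.2) to $H$, use $\sqrt{\tilde G}\le H+\sqrt\gamma$, and let $\gamma\to0$. For $A_j$ drawn from $\nu$, this gives
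$$\mathbb P\Big(\min_jG(A_j)>4u^2s^2LK^{-2/s}\Big)\le e^{-u}\qquad(u\ge1).$$
Integration yields $\ell_K\le4(1+4/e)\,s^2LK^{-2/s}\le10s^2LK^{-2/s}$.

Let $a=T^{-1/(d_x+s/2+2)}$ and $K=\lceil a^{-s/2}\rceil\le T$. Then $\ell_K\le10s^2La$ and $\eta_K\le\sqrt2\,a$. Proposition 1 gives regret $O(Ta)$.

For the lower bound, let $n=\lceil2a^{-1/2}\rceil$. Rescale a fixed smooth bump into the interior of each of the $M=n^s$ cubes of side $1/n$ in the first $s$ coordinates. The first and second derivatives of these bumps are $O(1/a)$, and $\eta_M\ge a$. For a small enough $c=c(s,L)>0$, Lemma 4 with $\Delta=ca$ produces an instance in the class with regret at least $cTa/4$. ∎

### D.2 Proof of Proposition 3

We use the following theorem of Austin (2016). For all $\Lambda,\gamma>0$ there is an integer $q$ such that, for every $d$, every function on $[0,1]^d$ that is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ is within $\gamma$ in $L^1$ of a function of at most $q$ coordinates.

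Let $g'_k=2g_{\lceil k/2\rceil}$, which is a summable sequence. Choose $\lambda>0$ with $\sum_k\min\{g'_k,\lambda\}\le\epsilon/2$, and put $\alpha=\prod_k\max\{1,g'_k/\lambda\}^{-1}>0$.

A function $\varphi$ with envelope $g$ is Lipschitz for $\|\cdot\|_\infty$ with constant $\Lambda=\sum_kg_k$. Apply Austin's theorem with $\gamma=\alpha\epsilon/5$, and let $J$ be the resulting set of coordinates. Define
$$D(y,y')=\varphi(y)-\varphi(y_J,y'),\qquad y\in\mathcal Y,\quad y'\in[0,1]^{J^c}.$$
By the triangle inequality, $\int|D|\le2\gamma<\alpha\epsilon/2$.

The gradient of $D$ is a sum of two vectors, each of which has at most $j-1$ entries exceeding $g_j$ in absolute value. So $D$ and $-D$ have envelope $g'$. If $\max|D|>\epsilon$, then (4) gives $|D|>\epsilon/2$ on a set of volume at least $\alpha$, which contradicts the bound on $\int|D|$. Hence $|\varphi(y)-\varphi(y_J,0)|\le\epsilon$ for every $y$. ∎
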